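# Common parents and the curse of dimensionality in non-parametric estimation of treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariates are selected before matching because the cost of adjusting for a set is exponential in its size. This paper shows that the size of the smallest adjustment set can be the wrong measure of difficulty. We assume unconfoundedness, overlap and a bounded outcome. The propensity score and the outcome regression are arbitrary functions of the parents of the treatment and of the outcome, respectively.

Let $p$ discrete covariates follow an unknown chain graph model with bounded degree, bounded potentials and sufficiently weak interactions, and let at most $k$ of them be parents of both treatment and outcome. For large $p$ and small $\epsilon\ge\exp(-\sqrt p)$, the logarithm of the sample size needed for accuracy $\epsilon$ has exact order $k+\log p\,\log(1/\epsilon)$. The parents need not be known, and every d-separating set may contain half of the covariates. For binary covariates with pairwise interactions the weakness condition is sharp: beyond the tree uniqueness threshold of the Ising model, $\exp(c\sqrt p)$ observations can be necessary with $k=0$.

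For any known discrete covariate distribution with known parents, a semidefinite program determines the required sample size up to fixed powers and constant factors in $\epsilon$. For normal covariates with no common parent and canonical correlations bounded away from one, polynomial regression attains the optimal logarithmic order.

**Keywords:** Canonical correlations, Chain graphs, Covariate selection, Minimax estimation, Potential outcomes.
**JEL:** C14

## 1 Introduction

In an observational study, the effect of a binary treatment is identified by adjusting for covariates given which the assignment is unconfounded. Without a model, adjustment is expensive (Robins & Ritov 1997). The bias of matching grows with the number of continuous covariates (Abadie & Imbens 2006). With discrete covariates, the sample size must in general reach the number of strata, up to logarithms (Zeng et al. 2024).

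For this reason de Luna & Waernbaum (2005) proposed algorithms that reduce the covariates to a minimal set d-separating the treatment from a potential outcome. They assumed a directed acyclic graph (DAG) and conjectured that a chain graph would do. Later work removed the graph (de Luna, Waernbaum & Richardson 2011) and ordered adjustment sets by asymptotic variance (Rotnitzky & Smucler 2020). Choo et al. (2024) gave finite-sample guarantees for selection followed by adjustment, which remain exponential in the size of the selected set. The question behind this literature is how much of the curse of dimensionality is unavoidable, given which covariates affect the treatment and which affect the outcome.

In this paper we show that the unavoidable part can be exponentially smaller than the cost of the best adjustment set. We assume unconfoundedness, overlap and a bounded outcome, and place no smoothness, sparsity or faithfulness condition on the treatment and outcome mechanisms.

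The main result, Theorem 12, concerns $p$ discrete covariates following a chain graph model of bounded degree with bounded potentials and weak interactions. If at most $k$ covariates are parents of both treatment and outcome, then
$$\exp(Ck)\;p^{\,C\log(1/\epsilon)}$$
observations suffice for accuracy $\epsilon$, although the graph and both parent sets are unknown. For large $p$ and small $\epsilon\ge\exp(-\sqrt p)$, only the constant $C$ can be improved. The common parents are in general not a valid adjustment set (Guo, Lundborg & Zhao 2022), yet they alone carry an exponential cost. We know of no earlier polynomial bound that allows both mechanisms to be unrestricted and all d-separators to be large. For binary covariates with pairwise interactions, Theorem 13 shows that the polynomial bound fails as soon as the interactions exceed our threshold.

Two general results explain these findings. Theorem 8 characterizes the required sample size, up to fixed powers and constant factors in $\epsilon$, for every known discrete covariate distribution with known parents. Theorem 9 handles unknown parents, at a cost governed by the number of large canonical correlations between the two parent sets. Finally, de Luna & Waernbaum used polynomial regressions to select covariates. Theorem 14 shows that such a regression can itself remove the confounding, however badly it fits, when the covariates are normal, no parent is shared, and the linear canonical correlations stay below one.

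The proofs draw on earlier ideas. The lower bounds use correlated random mechanisms, as in Robins et al. (2009), and Theorem 8 is a modulus of continuity result in the spirit of Donoho & Liu (1991). The weights are related to those of Hirshberg & Wager (2021) and to the iterative calibration of Kim et al. (2022). The entropy inequality of Lemma 10 is known for pairwise spin systems under related conditions (Caputo & Parisi 2021, Blanca et al. 2022, Caputo, Chen & Parisi 2025). We prove the version we need.

Section 2 gives the model and Section 3 its graphical structure. Section 4 develops the theory. Section 5 treats polynomial regression, Section 6 works through an example, and Section 7 concludes.

## 2 Framework: Model and sample size

### 2.1 The Rubin model

We observe $n$ independent copies of $(X,T,Y)$. Here $X=(X_1,\dots,X_p)$ has law $P$, the treatment $T$ is binary, and $Y=Y_T$ for potential outcomes $Y_0,Y_1\in[0,1]$. We concentrate on $\theta=E(Y_0)$ and return to treatment effects in Section 4.5. Put
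$$R=1-T,\qquad e(x)=\Pr(R=1\mid X=x),\qquad \mu(x)=E(Y_0\mid X=x).$$
For a fixed $\eta\in(0,1/4]$ and sets $U,V\subseteq\{1,\dots,p\}$, we assume:

(A.1) $Y_0\perp\!\!\!\perp T\mid X$,

(A.2) $\eta\le e\le1-\eta$,

(A.3) $e$ is a function of $X_U$ and $\mu$ is a function of $X_V$.

Then $\theta=E\mu(X)$ and $E(RY\mid X)=e\mu$. A *model* is a collection of triples $(P,U,V)$, each equipped with all mechanisms satisfying (A.1–A.3).

### 2.2 Required sample size

**Definition 1** *For a given model, $N(\epsilon)$ is the least $n$ for which some estimator satisfies $\Pr(|\hat\theta-\theta|\le\epsilon)\ge0.9$ throughout the model.*

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $|u|$ and $u\cdot v$ for their Euclidean counterparts. The operator $E_S$ is conditional expectation given $X_S$, $P_S$ is the law of $X_S$, and $X'$ is an independent copy of $X$. Positive constants $c,C$ may change from line to line. They depend only on $\eta$ and, where relevant, on the fixed parameters of Definition 4 or Section 5. Covariates take finitely many values, except in Lemma 5 and Section 5.

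## 3 Graphical modeling

### 3.1 Parents and canonical correlations

In the graph of de Luna & Waernbaum (2005), $T$ and $Y_0$ are non-adjacent nodes without children. Assumption (A.3) holds when $U$ and $V$ are their parent sets, denoted $\mathbf X_T$ and $\mathbf X_0$ there. We call $U\cap V$ the *common parents*.

**Definition 2** *The canonical correlations $1=\rho_1\ge\rho_2\ge\cdots$ are the singular values of $E_UE_V$ on $L^2(P)$. For $0<\tau<1$, let $D(\tau)$ be the number of them exceeding $\tau$.*

These are the non-linear canonical correlations of Lancaster (1958). In spectral graph theory such a count is called a threshold rank (Arora, Barak & Steurer 2015).

**Remark 3** *If $S$ d-separates $T$ and $Y_0$, then $X_U\perp\!\!\!\perp X_V\mid X_S$, so $E_UE_V=E_UE_SE_V$. Hence $D(\tau)$ is at most the number of strata of any d-separator. It is at least the number of strata of $X_{U\cap V}$, since $E_UE_V$ fixes every function of the common parents.*

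### 3.2 Chain graph models for the covariates

**Definition 4** *Fix integers $q\ge2$, $r\ge2$, $\Delta\ge1$ and numbers $\beta>0$, $H\ge0$. The class $\mathcal G$ consists of the laws on $\{1,\dots,q\}^p$ of the form*
$$P(x)\propto\exp\Big\{\sum_i h_i(x_i)+\sum_a\phi_a(x_a)\Big\},\qquad |h_i|\le H,\quad|\phi_a|\le\beta .$$
*Here $a$ runs through a list of sets of covariates, called factors, with repetitions allowed. Each factor has at most $r$ members, and each covariate belongs to at most $\Delta$ factors.*

A positive chain graph law factorizes over its moral graph (Lauritzen 1996). Thus $\mathcal G$ covers chain graphs whose moral graphs have bounded degree, provided the potentials are bounded. It covers, in particular, DAGs of bounded degree whose conditional probabilities are bounded away from zero.

The class is closed under conditioning on some covariates, and under multiplying the $\phi_a$ by a number in $[0,1]$. Each conditional probability of a single covariate given the others is at least $b=q^{-1}\exp(-2H-2\Delta\beta)$. We call the interactions *weak* if

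(A.4) $(\Delta-1)(r-1)\tanh\beta<1$.

For $q=r=2$, this is the uniqueness condition for the Ising model on the $\Delta$-regular tree.

## 4 Theory for the required sample size

### 4.1 Hidden confounding and balancing weights

All non-parametric lower bounds below come from one construction.

**Lemma 5** *Let $u=u(X_U)$ and $v=v(X_V)$ be Euclidean vectors of length at most one, with values $u',v'$ at $X'$. Let $h=h(X_V)\in[-1,1]$ satisfy $E|h|\ge\lambda>0$. Suppose that each of*
$$u\cdot v-h,\qquad u\cdot v',\qquad u\cdot u',\qquad v\cdot v'$$
*has root mean square at most $\xi$, where $0<\xi\le10^{-3}\lambda^2$. Then $N(\lambda/50)\ge1/(4\xi)$, even when $P,U,V$ are known.*

**Proof.** Changing the signs of $v$ and $h$ where $h<0$, we may assume $h\ge0$. Let $\gamma=(2/\pi)\arcsin(h/2)$, so that $h/\pi\le\gamma\le1/3$. Fix $s\in\{-1,1\}$ and draw one standard normal vector $Z$, shared by all units. With independent standard normal $\zeta_i,\tilde\zeta_i$, put
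$$F_i=Z\cdot u_i+(2-|u_i|^2)^{1/2}\zeta_i,\qquad G_i=sZ\cdot v_i+(2-|v_i|^2)^{1/2}\tilde\zeta_i .$$
Given these, draw $R_i$ and $Y_{0i}$ independently from Bernoulli laws with means
$$\tfrac12+\tfrac14\operatorname{sgn}F_i\qquad\text{and}\qquad\tfrac12+\tfrac14\operatorname{sgn}G_i-s\gamma_i/8 ,$$
and let $Y_{1i}=0$. For each fixed $Z$, the units form a random sample satisfying (A.1–A.3).

Now integrate out $Z$. Given the covariates, $(F_i,G_i)_{i\le n}$ is centred normal with covariance $\Sigma\succeq I$. Let $\Sigma_0\succeq I$ be block diagonal, with variances $2$ and with covariance $sh_i$ within unit $i$. In Frobenius norm, $E\|\Sigma-\Sigma_0\|_F\le2n\xi$. The sum of the two Kullback–Leibler (KL) divergences between these normal laws is
$$\tfrac12\operatorname{tr}\{(\Sigma-\Sigma_0)\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}\}\le\tfrac12\|\Sigma-\Sigma_0\|_F^2 .$$
By Pinsker's inequality, replacing $\Sigma$ by $\Sigma_0$ changes the law of the data by at most $n\xi$ in total variation.

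Under $\Sigma_0$ the units are independent, and $E(\operatorname{sgn}F_i\operatorname{sgn}G_i\mid X_i)=s\gamma_i$ by Sheppard's arcsine formula. Hence $E(R_i\mid X_i)=1/2$ and $E(R_iY_i\mid X_i)=1/4$ for both values of $s$. The two mixture laws of the data are therefore within $2n\xi$ of each other.

On the other hand,
$$\theta=\tfrac12-sE\gamma/8+\tfrac14E(\operatorname{sgn}G_1\mid Z).$$
By the arcsine formula again, the last term has second moment at most $E|v\cdot v'|/48\le\xi/48$. It exceeds $\lambda/60$ in absolute value with probability at most $0.075$. Outside this event, $s(\frac12-\theta)>\lambda/50$. An estimator of accuracy $\lambda/50$ thus recovers $s$ with error probability at most $0.175$, which forces $2n\xi\ge0.65$. ■

The upper bounds use weights that balance a given space of functions. Let $P$ be known, let $\Pi$ be an orthogonal projection in $L^2(P)$ of rank at most $d\ge1$, and let $0<\alpha\le1$. Table 1 defines the weights. In it, "clip" is pointwise truncation to $[1,1/\eta]$.

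**Table 1: Computation of balancing weights.**

| Step | Operation |
|---|---|
| 1. | Take an orthonormal basis $(\psi_j)$ of the range of $\Pi$. Put $w_0=1$, $L=\lceil\alpha^{-2}\rceil$ and $m=\lceil d\alpha^{-6}\rceil$. |
| 2. | For $l=0,\dots,L-1$, use $m$ new units to form $\hat g_l=\sum_j\psi_j\,m^{-1}\sum_i\psi_j(X_i)\{1-R_iw_l(X_i)\}$. Put $w_{l+1}=\operatorname{clip}(w_l+\hat g_l)$. |
| 3. | Return $w=L^{-1}\sum_{l<L}w_l$. |

**Lemma 6** *The algorithm uses at most $4d\alpha^{-8}$ units. If $\Pi E_U-E_U\Pi$ has operator norm at most $2\alpha^3$, then $f=ew-1$ satisfies $|f|\le1/\eta$ and*
$$E\|\Pi f\|+E\|f-E_Uf\|\le C\alpha .$$

**Proof.** The first two claims are immediate. Put $\|g\|_e^2=\langle eg,g\rangle\le\|g\|^2$. Given the past, $\hat g_l$ has mean $g_l=\Pi(1-ew_l)$, and $E\|\hat g_l-g_l\|^2\le\alpha^6/\eta^2$. Clipping is a pointwise contraction that fixes $1/e$. Expanding the square, and using $\langle ew_l-1,g_l\rangle=-\|g_l\|^2$, gives
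$$E\|w_{l+1}-1/e\|_e^2\le E\|w_l-1/e\|_e^2-E\|g_l\|^2+\alpha^6/\eta^2 .$$
Since $\|w_0-1/e\|_e^2\le1/\eta$, summation gives $L^{-1}\sum_lE\|g_l\|^2\le C\alpha^2$. As $\Pi f=-L^{-1}\sum_lg_l$, this bounds the first term.

Because $e$ is a function of $X_U$, the number $\delta_l=\|w_l-E_Uw_l\|_e$ is the $\|\cdot\|_e$-distance from $w_l$ to the functions of $X_U$. Put $\bar w=E_Uw_l$ and $g=w_l-\bar w$. Compare $w_{l+1}$ with $\operatorname{clip}\{\bar w+E_U\Pi(1-e\bar w)\}$, which is a function of $X_U$. Before clipping, their difference is
$$\{g-\Pi(eg)\}+(\Pi E_U-E_U\Pi)(1-e\bar w)+(\hat g_l-g_l).$$
The first term satisfies
$$\|g-\Pi(eg)\|_e^2=\|g\|_e^2-2\|\Pi(eg)\|^2+\|\Pi(eg)\|_e^2\le\delta_l^2 .$$
Hence $E\delta_{l+1}\le E\delta_l+3\alpha^3/\eta$, and $E\delta_l\le C\alpha$ for $l<L$. Finally, $\|f-E_Uf\|\le\|w-E_Uw\|_e\le L^{-1}\sum_{l<L}\delta_l$. ■

### 4.2 An arbitrary covariate distribution

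**Definition 7** *Let $\mathcal K$ be the set of kernels $\kappa(x_U,y_V)=u(x_U)\cdot v(y_V)$ with $|u|,|v|\le1$, in any dimension. Put*
$$s(\kappa)^2=E\operatorname{Var}\{\kappa(X_U,X_V)\mid X_V\}+E\,\kappa(X_U,X_V')^2 ,$$
*and, for $0<\lambda\le1$,*
$$\Lambda(\lambda)=\max\{1/s(\kappa):\ \kappa\in\mathcal K,\ E\kappa(X_U,X_V)\ge\lambda\}.$$

The set $\mathcal K$ is described by a Gram matrix with diagonal at most one. It is convex, symmetric and compact, and $1/\Lambda$ is the value of a semidefinite program. The constant kernel shows that $\Lambda(\lambda)\ge1/\lambda$. A large value signals an association between treatment and outcome that resembles a shift of $\mu$ within units and leaves almost no trace between units.

**Theorem 8** *Let $P,U,V$ be known, with $P$ any law of finite support. For $\epsilon\le1/50$,*
$$c\,\Lambda(50\epsilon)^{1/3}\le N(\epsilon)\le C\,\Lambda(c\epsilon)^{20},$$
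*where the constants depend only on $\eta$.*

**Proof.** *Lower bound.* Let $\lambda=50\epsilon$, and let $\kappa=u\cdot v$ be optimal, with $\delta=s(\kappa)=1/\Lambda(\lambda)\le1$. The matrices $\Sigma_u=Euu^{\top}$ and $\Sigma_v=Evv^{\top}$ have trace at most one, and $\operatorname{tr}(\Sigma_u\Sigma_v)\le\delta^2$. Let $\Pi_u,\Pi_v$ project on their eigenvectors with eigenvalues above $\delta^{2/3}$. Since $\Pi_u\preceq\delta^{-2/3}\Sigma_u$, and likewise for $v$,
$$E|\Pi_uv|^2\le\delta^{4/3},\qquad E|\Pi_vu|^2\le\delta^{4/3},\qquad\|\Pi_u\Pi_v\|_F^2\le\delta^{2/3}.$$
Replace $u,v$ by $u-\Pi_uu$ and $v-\Pi_vv$. This changes $u\cdot v$ by at most $3\delta^{1/3}$ in root mean square. The new second moment matrices have norm at most $\delta^{2/3}$, so the three inner products between independent units have mean square at most $\delta^{2/3}$.

With $h=E(\kappa\mid X_V)$ and $\xi=4\delta^{1/3}$, Lemma 5 gives the claim if $\xi\le10^{-3}\lambda^2$. Otherwise $\Lambda(\lambda)^{1/3}\le C\epsilon^{-2}$. The claim then follows from the parametric bound $N(\epsilon)\ge c\epsilon^{-2}$, obtained with $e=1/2$ and Bernoulli outcomes of mean $1/2\pm2\epsilon$.

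*Upper bound.* Let $\lambda=c\epsilon$ and $\Lambda=\Lambda(\lambda)$. Every $\kappa\in\mathcal K$ satisfies $E\kappa\le\lambda+\Lambda s(\kappa)$, because either $E\kappa<\lambda$ or $\Lambda s(\kappa)\ge1$. Moreover, $\Lambda s(\kappa)$ is the maximum of
$$E(z\kappa)(X_U,X_V)+E(g\kappa)(X_U,X_V')$$
over functions $z,g$ with $E(z\mid X_V)=0$ and $Ez(X_U,X_V)^2+Eg(X_U,X_V')^2\le\Lambda^2$. By the minimax theorem and the symmetry of $\mathcal K$, one such pair satisfies
$$\big|E\{(1-z)\kappa\}(X_U,X_V)-E(g\kappa)(X_U,X_V')\big|\le\lambda\quad\text{for all }\kappa\in\mathcal K.\tag{1}$$

The operator $K$ with kernel $g$, from $L^2(P_V)$ to $L^2(P_U)$, has Hilbert–Schmidt norm at most $\Lambda$. Let $\Pi$ project on its left singular functions with singular values above $\lambda$. There are at most $\Lambda^2/\lambda^2$ of them. They are functions of $X_U$, so $\Pi$ commutes with $E_U$ and the weights of Table 1 are functions of $X_U$. Compute these weights with $\alpha=\lambda/\Lambda$, using at most $C(\Lambda/\lambda)^{10}\le C\Lambda^{20}$ units.

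Estimate $\theta$ by the mean of $(1-z)wRY$ over $\lceil\Lambda^2/\lambda^2\rceil$ new units. Given $w$, its standard deviation is at most $C\lambda$. Its bias is $E\{(1-z)f\mu\}$, since $E(z\mu)=0$. Applying (1) to $\kappa=\eta f(x_U)\mu(y_V)$ bounds the bias by
$$\lambda/\eta+|\langle f,K\mu\rangle|\le2\lambda/\eta+\Lambda\|\Pi f\|.$$
By Lemma 6 the mean absolute error is at most $C\lambda$. Markov's inequality completes the proof. ■

### 4.3 Estimation with unknown parents

The next result removes the knowledge of $U$ and $V$, and then that of $P$. It does not try to recover the parent sets.

**Theorem 9** *Let $D\ge1$ be given, and let $\epsilon\le1/2$.*

*(i) Let $P$ be known, and let $(U,V)$ be any unknown pair with $D(c\epsilon)\le D$. Then $N(\epsilon)\le CpD\epsilon^{-11}$.*

*(ii) Let $P\in\mathcal G$, $U$ and $V$ all be unknown, subject to $D(c\epsilon)\le D$. Then $N(\epsilon)\le(pD/\epsilon)^C$. Assumption (A.4) is not needed.*

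**Proof.** (i) Put $\alpha=c\epsilon$. Call $\sigma=(U,V)$ a candidate if it satisfies $D(\alpha)\le D$. Let $\mathcal H_\sigma$ be the span of the left singular functions of $E_UE_V$ with singular values above $\alpha$. For any two candidates $\sigma$ and $\sigma'=(U',V')$, we construct an estimator that is accurate if either is true.

By the two-subspace decomposition (Jordan's lemma; see Halmos 1969), $L^2(P)$ is an orthogonal sum of lines and planes invariant under $E_U$ and $E_{U'}$. On each plane, the two operators project onto lines at an angle in $(0,\pi/2)$. Rotate the second line so that this angle is rounded down to a multiple of $\alpha^3$. This gives a projection $\tilde E$ within $\alpha^3$ of $E_{U'}$ in operator norm.

The pair $(E_U,\tilde E)$ has at most $\pi/(2\alpha^3)+1$ types of $2\times2$ blocks and four types of $1\times1$ blocks. The algebra with identity that it generates therefore has dimension at most $15\alpha^{-3}$. Let $\Pi$ project on the span of the images of $\mathcal H_\sigma+\mathcal H_{\sigma'}$ under this algebra. Then $\Pi$ has rank at most $30D\alpha^{-3}$ and commutes with $E_U$ and $\tilde E$. Its commutator with $E_{U'}$ has norm at most $2\alpha^3$.

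Compute $w$ from Table 1, and average $wRY$ over $\lceil\alpha^{-2}\rceil$ new units. This takes at most $CD\alpha^{-11}$ units. If $\sigma$ is true, the bias given $w$ satisfies
$$|\langle f,\mu\rangle|\le\|f-E_Uf\|+\|E_VE_Uf\|\le\|f-E_Uf\|+\|\Pi f\|+\alpha/\eta ,$$
because the range of $\Pi$ contains $\mathcal H_\sigma$. The same argument applies if $\sigma'$ is true. By Lemma 6, the error is at most $\epsilon$ with probability at least $3/4$ when $c$ is small. The median $\hat\theta_{\sigma\sigma'}$ of $Cp$ independent repetitions fails with probability at most $4^{-p}/100$.

Compute all these medians from the same sample, and put
$$\hat\theta=\max_\sigma\min_{\sigma'}\hat\theta_{\sigma\sigma'} .$$
There are at most $4^p$ candidates. With probability at least $0.98$, all entries in the row and column of a true candidate are within $\epsilon$ of $\theta$. That row bounds $\hat\theta$ from below and that column bounds it from above.

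(ii) Let $0<\zeta\le1/2$. There are at most $\exp(Cp\log(2p))$ lists of non-empty factors, each with at most $Cp$ real parameters. Rounding the parameters gives a $\zeta$-net of $\mathcal G$ in total variation with at most $(Cp/\zeta)^{Cp}$ members. The minimum distance estimate selects from $M$ candidate laws one within three times the best distance plus $C\{\log(2M)/n\}^{1/2}$, with probability $0.99$ (Devroye & Lugosi 2001, Ch. 6). Thus $(p/\zeta)^C$ units give a $\hat P\in\mathcal G$ within $\zeta$ of $P$ with that probability.

On this event, let $x,y$ differ only at $i$. Let $I$ consist of $i$ and the covariates sharing a factor with it under $P$ or $\hat P$. Then $P(x)/P(y)=P_I(x_I)/P_I(y_I)$, and likewise for $\hat P$. These marginal probabilities are at least $b^{1+2\Delta r}$, so the two log ratios differ by at most $C\zeta$. Changing coordinates one at a time shows that $|\log(\hat P/P)|\le Cp\zeta$.

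The canonical correlations are the singular values of the non-negative matrix with entries $\Pr(X_U=x_U,X_V=y_V)\{P_U(x_U)P_V(y_V)\}^{-1/2}$. This matrix has norm one. For small $p\zeta$, its entries change by a relative amount at most $Cp\zeta$, so its singular values move by at most $Cp\zeta$.

Let $n_1$ be the sample size in (i) for accuracy $\epsilon/2$, and take $\zeta$ to be a small multiple of $\min(\epsilon/p,1/n_1)$. After reducing $c$ in the hypothesis, the true pair is a candidate under $\hat P$. Apply (i) with $\hat P$ to $n_1$ new units. Replacing $P$ by $\hat P$ while keeping the mechanisms changes the law of these units by at most $n_1\zeta\le0.01$, and changes $\theta$ by at most $\zeta\le\epsilon/2$. The total failure probability is at most $0.04$. ■

### 4.4 Chain graphs and a phase transition

It remains to count the large canonical correlations. The proof of the following inequality combines the recursion of Weitz (2006), the martingale method of Chazottes et al. (2007), and a localization argument of the kind introduced by Chen & Eldan (2022).

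**Lemma 10** *Under (A.4) there is a $\delta\in(0,1)$, depending only on the parameters of $\mathcal G$, such that for all $P\in\mathcal G$, all disjoint $U,V$ and all positive laws $Q$,*
$$\mathrm{KL}(Q_U\|P_U)+\mathrm{KL}(Q_V\|P_V)\le(2-\delta)\,\mathrm{KL}(Q\|P).$$

**Proof.** *Step 1: influence of one covariate.* Put $\omega=\tanh\beta$. A path of length $l\ge0$ is a sequence $i_0,a_1,i_1,\dots,a_l,i_l$ of distinct covariates and distinct factors with $i_{t-1},i_t\in a_t$. Let $\Gamma_{ij}$ be the sum of $\omega^l$ over paths from $i$ to $j$. The matrix $\Gamma$ is symmetric. By (A.4) its row sums, and hence its norm, are at most
$$\chi=1+\frac{\Delta(r-1)\omega}{1-(\Delta-1)(r-1)\omega}.$$
Suppose that changing coordinate $j$ changes a function $F$ by at most $\ell_j$. We claim that
$$|E(F\mid X_i=s)-E(F\mid X_i=s')|\le(\Gamma\ell)_i.\tag{2}$$

We use induction on $p$. Changing the $i$th argument of $F$ costs $\ell_i$, which settles the case $p=1$. With that argument fixed, pass between the two conditional laws by switching $\phi_a(s,\cdot)$ to $\phi_a(s',\cdot)$ for one factor $a\ni i$ at a time.

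The density ratio of two consecutive laws depends only on $x_{a\setminus i}$. Its extreme values $m\le1\le M$ satisfy $M/m\le\exp(4\beta)$. Unless the laws coincide, their total variation distance is therefore at most
$$\frac{(M-1)(1-m)}{M-m}\le\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}\le\omega .$$
The two laws have the same conditional law given $X_{a\setminus i}$. So the mean of $F$ changes by at most $\omega$ times the oscillation of its conditional mean given $X_{a\setminus i}$.

Bound this oscillation by changing one $i'\in a\setminus i$ at a time, conditionally on the other members of $a$. The induction hypothesis bounds each change by a sum over paths from $i'$ that avoid $i$ and $a$. Prefixing $i,a$ to these paths, and summing over $a$ and $i'$, proves (2).

*Step 2: subadditivity.* Reveal the covariates in order. By (2), applied to conditional laws, the $i$th martingale increment of $F$ has range at most $(\Gamma\ell)_i$. Hoeffding's lemma gives
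$$\log E\exp(F-EF)\le\chi^2|\ell|^2/8 .$$
Take $F=\sum_at_a\operatorname{sgn}(Q_a-P_a)(x_a)$ with $t_a\ge0$, so that $|\ell|^2\le4\Delta r\sum_at_a^2$. The variational formula for the divergence yields
$$\sum_at_a\|Q_a-P_a\|_1\le\mathrm{KL}(Q\|P)+\tfrac12\chi^2\Delta r\sum_at_a^2 .$$
Optimize over the $t_a$, and use $\mathrm{KL}(Q_a\|P_a)\le b^{-r}\|Q_a-P_a\|_1^2$. This gives
$$\sum_a\mathrm{KL}(Q_a\|P_a)\le C_0\,\mathrm{KL}(Q\|P),\qquad C_0=2\chi^2\Delta r\,b^{-r}.\tag{3}$$

*Step 3: localization.* Given $X=x$, attach to each factor an independent exponential clock of rate $\phi_a(x_a)+\beta\in[0,2\beta]$. When it rings, record the time, $a$ and $x_a$. Let $P_t,Q_t$ be the posteriors given the record up to time $t$, under the priors $P,Q$.

A silent clock multiplies the likelihood by $\exp[-t\{\phi_a(x_a)+\beta\}]$. Thus, for $t\le1$, $P_t$ is a conditional law of the model with potentials $(1-t)\phi_a$. It satisfies (3), and $P_1$ is a product law.

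Put $J(t)=E\,\mathrm{KL}(Q_t\|P_t)$, with the record generated from $X\sim Q$. By the chain rule, $J(0)-J(t)$ is the divergence between the two laws of the record. A silent factor $a$ rings with value $z$ at intensity $\{\phi_a(z)+\beta\}Q_{t,a}(z)$ under $Q$, and similarly under $P$. The formula for the divergence between jump processes gives
$$-J'(t)=E\sum_{a\text{ silent}}\sum_z\{\phi_a(z)+\beta\}\Big\{Q_{t,a}\log\frac{Q_{t,a}}{P_{t,a}}-Q_{t,a}+P_{t,a}\Big\}(z).$$
The last braces are non-negative and sum over $z$ to $\mathrm{KL}(Q_{t,a}\|P_{t,a})$. Hence $-J'\le2\beta C_0J$ by (3), and $J(1)\ge\delta J(0)$ with $\delta=\exp(-2\beta C_0)$.

Write $A_S(Q,P)=\mathrm{KL}(Q\|P)-\mathrm{KL}(Q_S\|P_S)$ for the conditional divergence given $X_S$. Since $P_1$ is a product law and $U,V$ are disjoint, the divergences of the two marginals add up to at most $\mathrm{KL}(Q_1\|P_1)$. Equivalently,
$$\mathrm{KL}(Q_1\|P_1)\le A_U(Q_1,P_1)+A_V(Q_1,P_1).$$
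The record is generated from $X$ by the same rule under both priors, so the chain rule gives $EA_S(Q_1,P_1)\le A_S(Q,P)$. Therefore $\delta\,\mathrm{KL}(Q\|P)\le A_U(Q,P)+A_V(Q,P)$, which is the claim. ■

**Proposition 11** *Let $P\in\mathcal G$, $p\ge2$ and $|U\cap V|\le k$. Under (A.4),*
$$D(\tau)\le4q^k\,\tau^{-C\log p}\qquad(0<\tau<1).$$

**Proof.** The operator $E_UE_V$ is a direct sum over the at most $q^k$ values of $X_{U\cap V}$. Each summand belongs to a conditional law in $\mathcal G$ and to disjoint sets. It thus suffices to treat $k=0$.

We pass from entropy to norms as in Carlen & Cordero-Erausquin (2009). Let $s=2-\delta$, let $f(X_U)$ and $g(X_V)$ be positive, and take $Q\propto fgP$. By Lemma 10 and the variational formula,
$$\log E(fg)=E_Q\log f+E_Q\log g-\mathrm{KL}(Q\|P)\le\log\|f\|_s+\log\|g\|_s .$$
By duality, $\|E_Ug\|_{s/(1-\delta)}\le\|g\|_s$. Applying this to $|g|^{t/s}$ and using Jensen's inequality gives
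$$\|E_Ug\|_{t/(1-\delta)}\le\|g\|_t\qquad\text{for all }t\ge2\text{ and all }g=g(X_V).$$
The same holds with $U$ and $V$ exchanged.

We now iterate, as in Diaconis & Saloff-Coste (1996). For $M=E_VE_UE_V$, we have $\|M^lg\|_t\le\|g\|_2$ with $t=2(1-\delta)^{-2l}$. Every point has probability at least $b^p$, so $\|\cdot\|_\infty\le2\|\cdot\|_t$ once $t\ge p\log_2(1/b)$. This holds for some $l\le C\log p$.

Every row of the kernel of $M^l$ then has $L^2(P)$ norm at most $2$. Its squared Hilbert–Schmidt norm $\sum_i\rho_i^{4l}$ is thus at most $4$, and $D(\tau)\le4\tau^{-4l}$. ■

We can now prove the main result.

**Theorem 12** *Assume (A.4), and let $0\le k\le p$. Consider the model in which $P\in\mathcal G$, $U$ and $V$ are unknown and $|U\cap V|\le k$. For $p\ge2$ and $\epsilon\le1/2$,*
$$\log N(\epsilon)\le C\{k+\log p\,\log(1/\epsilon)\}.$$
*If $p\ge C$ and $\exp(-\sqrt p)\le\epsilon\le c$, then also*
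$$\log N(\epsilon)\ge c\{k+\log p\,\log(1/\epsilon)\}.$$

**Proof.** The upper bound follows from Proposition 11 and Theorem 9(ii).

For the lower bound, take $m=\lfloor p/2\rfloor$ independent pairs $(A_i,B_i)$, with $X_U=(A_i)$ and $X_V=(B_i)$. Give each pair the potential $\beta\sigma(A_i)\sigma(B_i)$, where $\sigma(1)=1$, $\sigma(2)=-1$ and $\sigma=0$ otherwise. The $\sigma(A_i)$ and $\sigma(B_i)$ are centred, and $\rho=E\sigma(A_i)\sigma(B_i)>0$. Put $\bar A=m^{-1/2}(\sigma(A_i))_i$, and define $\bar B$ likewise.

For an integer $\ell\ge1$, let
$$\Psi(t)=\sum_{i=\ell}^{2\ell-1}\binom{2\ell-1}{i}(t/\rho)^i(1-t/\rho)^{2\ell-1-i}=\sum_{j=\ell}^{2\ell-1}c_jt^j,\qquad\lambda=(\rho^2/9)^\ell .$$
The binomial theorem gives $\sum_j|c_j|\le(1+2/\rho)^{2\ell-1}\le1/\lambda$. It also shows that $1-\Psi$ is the corresponding sum over $i<\ell$, whence
$$|1-\Psi(t)|\le(8/\rho^2)^\ell|t-\rho|^\ell\qquad(|t|\le1).$$
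Using tensor powers, as in Krivine (1979), define
$$u=\bigoplus_j(\lambda|c_j|)^{1/2}\bar A^{\otimes j},\qquad v=\bigoplus_j\operatorname{sgn}(c_j)(\lambda|c_j|)^{1/2}\bar B^{\otimes j}.$$
Then $|u|,|v|\le1$ and $u\cdot v=\lambda\Psi(\bar A\cdot\bar B)$, so $|u\cdot v-\lambda|\le|\bar A\cdot\bar B-\rho|^\ell$. Each inner product between independent units is at most $|t|^\ell$ in absolute value, where $t$ is a mean of $m$ independent centred variables in $[-1,1]$. By Hoeffding's inequality, all four root mean squares in Lemma 5, with $h=\lambda$, are at most $(C\ell/m)^{\ell/2}$.

Choose the largest $\ell$ with $\lambda\ge50\epsilon$. Then $c\log(1/\epsilon)\le\ell\le\sqrt p$. For large $p$ we may take $\xi=p^{-\ell/5}\le10^{-3}\lambda^2$. Lemma 5 gives $N(\epsilon)\ge p^{\ell/5}/4$, which is the second term.

For the first term, take independent uniform covariates and $U=V$ of size $k$. Let $u=v$ be the coordinate vector indexed by $X_U$. Lemma 5 with $h=1$ and $\xi=q^{-k/2}$ gives $N(\epsilon)\ge q^{k/2}/4$ when $k\ge20$. Smaller $k$ are absorbed by the second term. ■

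Beyond the threshold, covariates that are merely dependent can act as many common parents. The proof uses the bottleneck of the Ising model on random regular graphs; compare Gerschenfeld & Montanari (2007).

**Theorem 13** *Let $q=r=2$ and $(\Delta-1)\tanh\beta>1$. For every $p\ge C$ there are $P\in\mathcal G$ and disjoint $U,V$ such that*
$$N(1/50)\ge\exp(c\sqrt p),$$
*even when $P,U,V$ are known.*

**Proof.** Code the values as $\pm1$ and put $\omega=\tanh\beta$. On a $\Delta$-regular bipartite graph with $m$ vertices on each side, consider the weights
$$W(x)=4^{-m}\prod_{\text{edges }ij}(1+\omega x_ix_j).$$
They define the Ising model with potentials $\beta x_ix_j$. Let $Z$ be their total. Let $Z_-$ be their total over configurations whose side means $\bar a,\bar b$ satisfy $\bar a\bar b\le0$.

For ferromagnetic binary models, the partition function is at least its Bethe approximation (Ruozzi 2012). In the present case, let $\nu_0(x,y)=(1+\omega xy)/4$, and let $\nu$ be any symmetric law on $\{\pm1\}^2$ with marginal $\nu_1$. The bound states that
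$$m^{-1}\log Z\ge2(\Delta-1)\mathrm{KL}(\nu_1\|\text{uniform})-\Delta\,\mathrm{KL}(\nu\|\nu_0).$$
For $\nu=\{1+t(x+y)\}\nu_0$, the right side is $t^2(1+\omega)\{(\Delta-1)\omega-1\}+o(t^2)$ as $t\to0$. Hence $Z\ge\exp(cm)$ for every such graph.

Now let the graph be a union of $\Delta$ independent uniform perfect matchings, and fix $x$ with $\bar a\bar b\le0$. Consider the pairs of values joined by one matching, listed in random order. They are distributed as $m$ independent draws from the product of the two empirical laws, conditioned on reproducing both empirical laws. That event has probability at least $(m+1)^{-2}$. The product over one matching therefore has expectation at most $(m+1)^2(1+\omega\bar a\bar b)^m\le(m+1)^2$, and $EZ_-\le(m+1)^{2\Delta}$.

For large $m$, the union has no double edge with probability bounded away from zero (Erdős & Kaplansky 1946). Some simple graph thus satisfies $Z_-/Z\le\exp(-cm)$.

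Take $m$ odd and of order $\sqrt p$, and use $B=\lfloor p/(2m)\rfloor$ independent copies of this model. Let any remaining covariates be independent and uniform. Let $U$ collect the left sides and $V$ the right sides. The vectors $S_U,S_V\in\{\pm1\}^B$ of signs of the side means are each uniform by symmetry. They differ with probability at most $B\exp(-cm)$.

Let $u,v$ be the coordinate vectors indexed by $S_U,S_V$. Lemma 5 applies with $h=1$ and $\xi^2=\max\{B\exp(-cm),2^{-B}\}$. Both terms are at most $\exp(-c\sqrt p)$ for large $p$, after reducing $c$. ■

### 4.5 Parameters of interest

The average effect on the treated equals $(EY-\theta)/\Pr(T=1)$. The upper bounds therefore apply to it, with different constants and no further assumption. For the average treatment effect $E(Y_1-Y_0)$, apply them also to $Y_1$, under the same assumptions with its own parent set. The lower bounds hold for the average treatment effect as well, since they are obtained with $Y_1=0$.

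## 5 Practical implementation

The estimator of Theorem 9 searches over exponentially many candidates. For normal covariates, no search is needed. Regress $Y$ by least squares on all $d=\binom{p+\ell}{\ell}$ monomials of degree at most $\ell$, using the controls. Let $\hat\theta_\ell$ be the mean fitted value over all units.

**Theorem 14** *Let $X$ be non-degenerate normal with unknown mean and covariance. Let $U,V$ be unknown and disjoint, and let the classical linear canonical correlations between $X_U$ and $X_V$ be at most $\rho\in(0,1)$. If $n\ge C9^\ell d^2$, then with probability at least $0.9$,*
$$|\hat\theta_\ell-\theta|\le\eta^{-1/2}\rho^{\ell+1}+C\,3^\ell d\,n^{-1/2}.$$
*Consequently $\log N(\epsilon)\le C\log p\,\log(1/\epsilon)$ for $p\ge2$ and $\epsilon\le1/2$. This order is optimal for $p\ge C$ and $\exp(-\sqrt p)\le\epsilon\le c$.*

**Proof.** The estimator does not depend on the basis of the space $\mathcal P$ of polynomials of degree at most $\ell$. Let $\psi$ be a vector of orthonormal basis functions, and put
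$$G=E(R\psi\psi^{\top})\succeq\eta I,\qquad g=E(RY\psi),\qquad m=E\psi .$$
Then $|g|,|m|\le1$, and $\hat\theta_\ell=\hat m^{\top}\hat G^{-1}\hat g$ in terms of sample means.

The population version is $m^{\top}G^{-1}g=\langle ew,\mu\rangle$, where $w=m^{\top}G^{-1}\psi$. This $w$ is the projection of $1/e$ on $\mathcal P$ in the norm $\|\cdot\|_e$. It is the unique member of $\mathcal P$ for which $f=ew-1$ is orthogonal to $\mathcal P$, and $\|f\|^2\le\|w-1/e\|_e^2\le1/\eta$.

For normal covariates, $E_U$ maps $\mathcal P$ into itself. For $y\in\mathcal P$, we get $\langle eE_Uw-1,y\rangle=\langle f,E_Uy\rangle=0$. By uniqueness $w=E_Uw$, so $f$ is a function of $X_U$. Its Hermite expansion in the canonical coordinates contains only terms of degree above $\ell$. By Mehler's formula, $E_V$ maps the orthonormal terms of degree $i$ to mutually orthogonal functions of norm at most $\rho^i$. Hence the population bias satisfies $|\langle f,\mu\rangle|\le\eta^{-1/2}\rho^{\ell+1}$.

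Gaussian hypercontractivity gives $E\psi_j^4\le9^\ell$ (O'Donnell 2014). Thus $\|\hat G-G\|_F^2$, $|\hat g-g|^2$ and $|\hat m-m|^2$ each have mean at most $9^\ell d^2/n$. With probability at least $0.9$, all three norms are at most $6\cdot3^\ell dn^{-1/2}\le\eta/2$. On this event $\hat G\succeq\eta I/2$, and the stated bound follows.

For the bound on $N$, take $\ell$ of order $\log(1/\epsilon)$ and use $d\le(p+1)^\ell$. For optimality, repeat the first construction in the proof of Theorem 12 with normal pairs of correlation $\rho$ and $\sigma=\operatorname{sgn}$. ■

The theorem does not require $\mu$ or $e$ to be close to a polynomial. The regression need only capture the directions through which the two mechanisms can be correlated.

## 6 Application: a graph with no small d-separator

Take $m$ independent pairs of symmetric $\pm1$ covariates with correlation $\rho\in(0,1)$, arranged as
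$$T\leftarrow A_i\rightarrow B_i\rightarrow Y_0,\qquad i=1,\dots,m .$$
Every d-separator contains a member of each pair. The two algorithms of de Luna & Waernbaum (2005) target $\{A_1,\dots,A_m\}$ and $\{B_1,\dots,B_m\}$. A given unit has an exact match on a d-separator with probability at most $n2^{-m}$.

Selection itself is also out of reach. Let $e$ take the values $1/4$ and $3/4$ by independent coin tosses over the values of $(A_i)$. Unless two units share such a value, the treatments are distributed exactly as in a randomized experiment. In the worst case, the parents of $T$ cannot be found with $n$ much below $2^{m/2}$.

There is no common parent, but confounding is present. With $e=1/2+A_1/4$ and $\mu=1/2+B_1/2$, the mean outcome of the controls has bias $\rho/4$.

The canonical correlations are $\rho^i$, with multiplicity $\binom mi$. For $m=50$ and $\rho=0.3$, every d-separator has more than $10^{15}$ strata, whereas
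$$D(0.01)=1+50+1225+19600=20876 .$$
Assumption (A.4) holds with $\Delta=1$ for every $\rho<1$. By Theorem 12, any fixed accuracy is reached with a sample size polynomial in $m$, for all mechanisms satisfying (A.1–A.3).

## 7 Discussion

A minimal d-separator tells us what suffices for identification. It need not tell us what estimation costs. For weakly interacting chain graph models, the exponential part of the cost comes only from the common parents. With $k=0$, and in the range of Theorem 12, the best attainable error is $n^{-\Theta(1/\log p)}$. This resembles the bias of matching on about $\log p$ continuous covariates. For binary pairwise models, the polynomial bound holds below the tree uniqueness threshold and fails above it.

The results have limits. They concern accuracy rather than root-$n$ inference, and the fixed powers in Theorems 8 and 9 have not been optimized. Condition (A.4) is shown to be sharp only for $q=r=2$, and the critical point is not treated. Above the threshold, we do not know whether $\exp(c\sqrt p)$ can be raised to $\exp(cp)$. Finally, the estimators for discrete covariates are not computationally efficient. It remains open whether polynomial regression attains the bound of Theorem 12, as it attains the corresponding bound for normal covariates.
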